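# Polynomial-Time Online Weighted Low-Rank Approximation: Rank ⌈κk⌉ Is Sufficient and, under Randomized ETH, Necessary for Regret $T^{1-\Omega(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In online weighted low-rank approximation (WLRA), a learner commits to a subspace of $\mathbb R^d$ and then pays the weighted error of reconstructing the next point from it. We determine the rank $r$ that a polynomial-time learner needs to compete with the best fixed rank-$k$ subspace, for points in the unit ball and weights in $[W/\kappa,W]$.

For every $r\ge\kappa k$, we give a polynomial-time algorithm with expected regret $O(W\sqrt{\kappa kT\log T})$, independent of $d$. If $r>\kappa k$, the regret drops to $O\big(\frac{r}{r-\kappa k}W\kappa k\log T\big)$. Conversely, fix $k$, $r$ and rational $\kappa$ with $k\le r<\kappa k$. Under the randomized Exponential Time Hypothesis, no polynomial-time learner of rank $r$ has regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$, even for diagonal weights with two values.

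The algorithm extends the true weighted loss to a convex function on the Fantope and rounds fractional projectors with no increase in expected loss. The lower bound hides low-weight directions inside a tensor-product subspace.

## 1 Introduction

Low-rank models summarize data by a few directions. When some measurements are more reliable or more important than others, reconstruction errors should be weighted accordingly [SJ03]. Weights change the complexity of the task: the unweighted problem is solved by the singular value decomposition, while the weighted problem is NP-hard at rank one [GG11].

Gogate, Lu, Woodruff and Zhou [GLWZ26] study the following online version. In round $t$ the learner selects a subspace $U_t\subseteq\mathbb R^d$. It then receives a point $x_t$ and a weight matrix $W_t$, and pays $\ell_t(U_t)$, where

$$
\ell_t(U)=\min_{v\in U}f_t(v),\qquad f_t(v)=(x_t-v)^\top W_t(x_t-v).
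$$

As in that work, we assume

$$
\|x_t\|\le1,\qquad \mu I\preceq W_t\preceq WI,\qquad \kappa=W/\mu, \tag{1}
$$

for known $0<\mu\le W$. The benchmark is $C_{\rm WLRA}=\min_{\dim U=k}\sum_{t\le T}\ell_t(U)$, and the *regret* is the learner's total loss minus $C_{\rm WLRA}$.

The algorithms of [GLWZ26] that compete with this benchmark play rank-$k$ subspaces and take time exponential in $k(d-k)$. Their polynomial-time algorithm runs over the Fantope, the convex hull of the rank-$k$ projectors. It optimizes a different loss and has no guarantee relative to $C_{\rm WLRA}$. They also prove a computational barrier for learners of rank exactly $k$, on instances where $\kappa$ may grow polynomially with the input size.

Their barrier does not cover a learner that keeps a few more directions, which is a common remedy offline. This suggests a quantitative question:

> How many dimensions does an efficient learner need to match the best rank-$k$ subspace under the true weighted loss?

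We show that $\lceil\kappa k\rceil$ dimensions suffice. Under the randomized Exponential Time Hypothesis (rETH), one fewer does not suffice for regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

The source of the factor $\kappa$ is visible in a single direction. A unit vector $u$ lowers the loss by $(u^\top W_tx_t)^2/(u^\top W_tu)$. Spectral methods can optimize the sum of the numerators, but the denominators vary by a factor of $\kappa$. Our lower bound shows that directions with small denominators can be hidden. Our algorithm shows that $\kappa$ efficiently computable directions always make up for one hidden direction.

**Paper organization.** Section 2 lists the results. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 three consequences. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Our Contributions

A *rank-$r$ learner* plays subspaces of dimension at most $r$. The comparator always has dimension $k$, and (1) is assumed unless stated otherwise.

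**Polynomial time for the true loss and comparator.** For $r\ge\kappa k$, we give a randomized rank-$r$ learner with expected regret $O(W\sqrt{\kappa kT\log T})$ (Theorem 3.4). Its running time is polynomial in all parameters, and the weights need not be diagonal. For comparison, the rank-$k$ learner of [GLWZ26] has regret $\widetilde O(W\sqrt{k(d-k)T})$ and maintains about $T^{k(d-k)/4}$ experts.

**Logarithmic regret above the threshold.** For $r>\kappa k$, the same algorithm with a constant learning rate has regret logarithmic in $T$. At $r=\lceil2\kappa k\rceil$ the bound is $O(W\kappa k\log T)$. In sufficiently high dimension, every learner of bounded rank has regret $\Omega(Wk\log(T/k))$ (Proposition 4.3).

**A matching computational barrier.** Under rETH, for all fixed $k\le r<\kappa k$ with $\kappa$ rational, regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ requires superpolynomial time (Theorem 4.1). The two bounds meet exactly. For example, with $k=1$ and $\kappa=10$, ten dimensions suffice and nine do not.

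**Consequences.** Offline, rank $\lceil\kappa k\rceil$ matches the rank-$k$ optimum up to exponentially small additive error in polynomial time. We also give a multiplicative guarantee for ranks between $k$ and $\kappa k$, and a regularized guarantee that permits missing entries (Section 5).

## 3 Online WLRA at Rank ⌈κk⌉

Write $P_U$ for the orthogonal projector onto $U$. We work with the Fantope in the form

$$
\mathcal F_b=\{P=P^\top:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le b\}.
$$

The algorithm has three parts: a convex extension of $\ell_t$ to fractional projectors, a rounding rule that does not depend on the incoming data, and an online learner over $\mathcal F_b$.

### 3.1 An Exact Convex Extension

For $0\preceq P\preceq I$, consider the linear system

$$
W_t(x_t-Py)=\mu(I-P)y. \tag{2}
$$

Given its solution $y$, define

$$
z=Py,\qquad g=\mu(I-P)y,\qquad \widehat\ell_t(P)=f_t(z)+g^\top z .
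$$

For invertible $P$, this equals $\min_v\{f_t(v)+\mu v^\top(P^{-1}-I)v\}$. It is thus a matrix perspective relaxation in the sense of [BCP22, BCP23]. Formulation (2) also covers singular $P$.

**Lemma 3.1 (Extension).** *System (2) has a unique solution, and the following hold.*

1. *$\widehat\ell_t(P_U)=\ell_t(U)$ for every subspace $U$.*
2. *$\widehat\ell_t(P')\ge\widehat\ell_t(P)-\mu\,y^\top(P'-P)y$ for all $0\preceq P'\preceq I$. In particular, $\widehat\ell_t$ is convex.*
3. *Both $\widehat\ell_t(P)$ and $\mu\,y^\top Py$ lie in $[0,W\|x_t\|^2]$, and $\|y\|\le\kappa\|x_t\|$.*

By part 2, minimizing the extended losses reduces to unweighted online PCA on the vectors $y$.

### 3.2 Lossless Rounding

We inflate $P$ before sampling from it. Define

$$
Q(P)=\kappa P\big(I+(\kappa-1)P\big)^{-1}.
$$

This map multiplies the odds $p/(1-p)$ of each eigenvalue by $\kappa$. It satisfies $0\preceq Q(P)\preceq I$ and $\operatorname{tr}Q(P)\le\kappa\operatorname{tr}P$.

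**Lemma 3.2 (Rounding).** *Let $\alpha\ge1$, and let $U$ be a random subspace with $I-\mathbb EP_U\preceq\alpha(I-Q(P))$. Then $\mathbb E\,\ell_t(U)\le\alpha\,\widehat\ell_t(P)$ for every fixed $x_t$ and every fixed $\mu I\preceq W_t\preceq WI$.*

If $\operatorname{tr}Q(P)\le r$, systematic sampling (Appendix B) produces a subspace of dimension at most $r$ with $\mathbb EP_U=Q(P)$. The lemma then applies with $\alpha=1$. One distribution serves all possible points and weights, so the learner can sample before seeing them.

### 3.3 The Algorithm and Its Analysis

Let $\psi(u)=1/(1+e^{-u})$, applied to symmetric matrices through their eigenvalues. For $H\succeq0$ of rank at most $T$, let $\lambda_1(H)\ge\dots\ge\lambda_T(H)$ be its nonzero eigenvalues, padded with zeros.

> **Algorithm 1: Rounded Fantope learning**
>
> **Input:** horizon $T\ge3$, trace budget $b\ge k$, learning rate $0<\eta\le1/4$.
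>
> Set $H_1=0$. For $t=1,\dots,T$:
>
> 1. Let $\theta_t$ be the least $\theta\ge\ln T$ with $\sum_{i\le T}\psi(\lambda_i(H_t)-\theta)\le b$.
> 2. Set $P_t=\psi(H_t-\theta_tI)-\psi(-\theta_t)I$.
> 3. Play a subspace $U_t$ drawn from $Q(P_t)$ by systematic sampling.
> 4. Receive $(x_t,W_t)$, solve (2) with $P=P_t$ to get $y_t$, and set $v_t=y_t/\kappa$.
> 5. Set $H_{t+1}=H_t+\eta\,v_tv_t^\top$.

Steps 1, 2 and 5 form a fractional online PCA algorithm. The next lemma shows that any slack in its trace budget removes the usual multiplicative error.

**Lemma 3.3 (Online PCA with slack).** *Apply steps 1, 2 and 5 to any vectors $v_t$ with $\|v_t\|\le1$. Let $S$ be the sum of the $k$ largest eigenvalues of $\sum_tv_tv_t^\top$. Then $P_t\in\mathcal F_b$ for all $t$, and*

$$
\sum_{t\le T}v_t^\top P_tv_t\ \ge\ \rho S-\frac{4k\ln T}{\eta},
\qquad \rho=\min\Big\{1,\frac{(1-2\eta)b}{k}\Big\}.
$$

The proof absorbs the second-order error of each update into a correction of the potential. On large eigenvalues this correction grows only logarithmically. The remaining error is proportional to the increase in $\theta_t$, and the slack $b-k$ pays for it.

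**Theorem 3.4.** *Assume (1), let $T\ge3$, and let $r\ge\kappa k$ be an integer. With $b=r/\kappa$ and a suitable $\eta$, Algorithm 1 is a rank-$r$ learner satisfying*

$$
\mathbb E\Big[\sum_{t\le T}\ell_t(U_t)-C_{\rm WLRA}\Big]
\le W\min\Big\{12\sqrt{\kappa kT\ln T},\ \ \frac{16\,r}{r-\kappa k}\,\kappa k\ln T\Big\},
$$

*where the second term is infinite if $r=\kappa k$. The pair $(x_t,W_t)$ may depend on $U_1,\dots,U_{t-1}$.*

Each round uses one $d\times d$ eigendecomposition, one linear solve and one scalar search. Appendix D.3 shows that on rational inputs the algorithm runs in polynomial bit complexity, with at most $W$ additional regret.

## 4 Lower Bounds

For an offline instance with rows $x_i$ and weights $W_i$, write $\Phi(U)=\sum_i\ell_i(U)$ and $\mathrm{OPT}_k=\min_{\dim U=k}\Phi(U)$.

**Theorem 4.1.** *Assume rETH. Fix integers $1\le k\le r$, a rational $\kappa>r/k$, and constants $c\ge0$ and $0<\zeta\le1$. The following hold even for points in the unit ball and diagonal weights with entries in $\{1/\kappa,1\}$.*

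1. *No randomized algorithm with running time $\exp(O((\log d)^{2-\zeta}))$ can, given $d$ rows in $\mathbb R^d$ with $O(\log d)$-bit entries, find with probability $2/3$ a subspace $U$ of dimension at most $r$ with*
$$\Phi(U)\le\mathrm{OPT}_k+\frac{\kappa k-r}{4\kappa^2}.$$
2. *No rank-$r$ learner with time $\exp(O((\log dT)^{2-\zeta}))$ per round has expected regret $O(d^cT^{1-\zeta})$ on all oblivious streams of such rows.*

The reduction builds a graph on the coordinates and a subspace $\mathcal S$. Row $i$ has low weight exactly on the neighbors of $i$. A satisfying assignment gives a vector close to $\mathcal S$ that is supported on a clique. This vector meets only low weights in the rows where it matters, so it is worth nearly $\kappa$ ordinary directions.

If the formula is unsatisfiable, any two vectors of $\mathcal S$ place almost no joint mass on edges. Then $r$ directions are worth barely more than $r$.

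**Corollary 4.2 (Exact threshold).** *Assume rETH, and fix integers $1\le k\le r$ and a rational $\kappa\ge1$. A polynomial-time rank-$r$ learner with expected regret $W\,\mathrm{poly}(d)\,T^{1-\Omega(1)}$ on all streams satisfying (1) exists if and only if $r\ge\kappa k$.*

This follows from Theorems 3.4 and 4.1. The barrier concerns polynomial regret rates against the exact comparator. It does not exclude slower rates or a $(1+\varepsilon)$ comparison at fixed $\varepsilon$.

The logarithm in Theorem 3.4 is necessary regardless of running time.

**Proposition 4.3.** *Let $T$ be a multiple of $k$, and let $d\ge(r+1)T$. Every rank-$r$ learner has expected regret at least $W\big(\frac k2\ln\frac Tk-1\big)$ on some stream of unit vectors with $W_t=WI$.*

## 5 Consequences

**Corollary 5.1 (Offline WLRA).** *Let $A$ have rows $x_1,\dots,x_n\in\mathbb R^d$, with weights $\mu I\preceq W_i\preceq WI$. A subspace $U$ of dimension at most $\lceil\kappa k\rceil$ with $\Phi(U)\le\mathrm{OPT}_k+\varepsilon W\|A\|_F^2$ can be found deterministically with $\mathrm{poly}(n,d,\log(1/\varepsilon))$ arithmetic operations and eigendecompositions.*

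**Corollary 5.2 (Below the threshold).** *Assume (1), let $k\le r\le\kappa k$, and set*

$$
\beta=r/k,\qquad \alpha=\Big(\sqrt{\kappa\beta}-\sqrt{(\kappa-1)(\beta-1)}\Big)^2 .
$$

*On every oblivious stream, a polynomial-time rank-$r$ learner has expected loss at most $\alpha\big(C_{\rm WLRA}+O(W\sqrt{\kappa kT\log T})\big)$.*

The factor $\alpha$ decreases from $\kappa$ at $r=k$ to $1$ at $r=\kappa k$. We do not claim that it is optimal below the threshold.

**Corollary 5.3 (Missing entries).** *Suppose only that $\|x_t\|\le1$ and $0\preceq W_t\preceq I$, and let $0<\varepsilon\le1$. There is a polynomial-time learner of rank $\lceil4k/\varepsilon\rceil$ such that, on every oblivious stream and for all $u_1,\dots,u_T$ in a common $k$-dimensional subspace,*

$$
\mathbb E\sum_t\ell_t(U_t)\le\sum_t\big(f_t(u_t)+\varepsilon\|u_t\|^2\big)+O\Big(\frac{k\log T}{\varepsilon}\Big).
$$

## AI Disclosure

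This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A. Related Work

**Online subspace learning.** The model, the use of the Fantope for weighted losses, and the question of efficient learning come from [GLWZ26]. That work builds on the online clustering framework of [CGKR21], and our passage from offline to online hardness is the sampling reduction used in both papers. Without weights, matrix exponentiated gradient and gradient descent achieve regret of order $\sqrt T$ at rank $k$ [WK08, NKW16]. Our update is a logistic variant of the former. The new feature of Lemma 3.3 is the logarithmic bound under trace slack.

**Offline approximation with extra rank.** Known approaches to WLRA exploit structure in the weight matrix [RSW16, WY24] or add directions greedily to obtain additive error [BRW21]. For convex objectives with condition number $\kappa$, thresholding and local search give guarantees at increased rank [LB20, AS21, AS22]. In particular, rank $O(\kappa k)$ is known to suffice offline [LB20]. These methods revisit the whole objective and do not give regret bounds. Offline, our contribution is the exact value $\lceil\kappa k\rceil$ and the matching barrier.

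**Convex relaxations.** Perspective relaxations and randomized rounding appear in sparse regression [PWE15]. Their matrix versions are due to Bertsimas, Cory-Wright and Pauphilet [BCP22, BCP23]. We are not aware of an earlier version of the lossless, data-independent rounding in Lemma 3.2.

**Quasi-polynomial hardness.** Encoding an assignment by about $\sqrt n$ tensor factors goes back to work on unentangled quantum proofs [ABDFS09]. Our subspace $\mathcal S$ is a linear-algebraic form of the uniformity test of Chen and Drucker [CD10]. The soundness proof adapts Manurangsi's biclique counting [Man17] to the distributions induced by vectors of $\mathcal S$.

## Appendix B. Preliminaries

**Quadratic bounds.** For any $z$, let $g=W_t(x_t-z)$. Expanding $f_t$ around $z$ gives

$$
\mu\|v-z\|^2\ \le\ f_t(v)-f_t(z)+2g^\top(v-z)\ \le\ W\|v-z\|^2 . \tag{3}
$$

**Systematic sampling [Mad49].** Let $Q=\sum_iq_iu_iu_i^\top$ be an eigendecomposition with $q_i\in[0,1]$ and $\sum_iq_i\le r$, where $r$ is an integer. Place half-open intervals of lengths $q_i$ end to end in $[0,r)$. Draw $\omega$ uniformly from $[0,1)$, and let $U$ be spanned by those $u_i$ whose interval meets $\omega+\mathbb Z$. Then $\dim U\le r$ and $\mathbb EP_U=Q$. There are at most $d+1$ possible outcomes.

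**Matrix derivatives [Bha97, Chapter V].** Let $B$ be symmetric and $B_s=B+s\,aa^\top$. For $F\in C^1$,

$$
\frac{d}{ds}\operatorname{tr}F(B_s)=a^\top F'(B_s)a,
\qquad
\frac{d}{ds}\,a^\top F(B_s)a=\sum_{i,j}a_i^2a_j^2\,F[\nu_i,\nu_j]. \tag{4}
$$

Here $\nu_i$ are the eigenvalues of $B_s$, and $a_i$ are the coordinates of $a$ in its eigenbasis. The divided difference is $F[u,u']=\frac{F(u)-F(u')}{u-u'}$, with $F[u,u]=F'(u)$.

**Complexity assumption.** By the sparsification lemma [IPZ01], rETH implies that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

We use the nearly linear PCP theorem, combined with the degree-regularization step from the same paper.

**Theorem B.1 ([Din07]).** *There are constants $q\ge2$ and $\epsilon_0>0$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $s$ clauses to a regular graph on $n$ vertices, where $s\le n\le s\,\mathrm{polylog}\,s$. Each edge carries a constraint on labels from $[q]$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, every labeling violates more than a $2\epsilon_0$ fraction of them.*

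Call a set of (vertex, label) pairs *consistent* if it gives no vertex two labels and violates no constraint. In the unsatisfiable case, a consistent set labels at most $(1-\epsilon_0)n$ vertices. Otherwise, by regularity, any extension of it would violate at most a $2\epsilon_0$ fraction of the constraints.

## Appendix C. Fantope Extension and Rounding

**Proof of Lemma 3.1.** System (2) is equivalent to

$$
Py+\mu W_t^{-1}(I-P)y=x_t .
$$

Suppose the left side is zero. Its inner product with $(I-P)y$ is a sum of two nonnegative terms,

$$
y^\top P(I-P)y+\mu\big\|W_t^{-1/2}(I-P)y\big\|^2=0 .
$$

Hence $(I-P)y=0$, and then $Py=0$, so $y=0$. The system is therefore invertible. Its solution satisfies $g=W_t(x_t-z)$ and $y=z+g/\mu$.

*Part 1.* If $P=P_U$, then $z\in U$ and $g\perp U$. These are the normal equations for minimizing $f_t$ over $U$. Thus $f_t(z)=\ell_t(U)$ and $g^\top z=0$.

*Part 2.* Let $y',z',g'$ be the vectors associated with $P'$. Since $g=\mu(y-z)$, the lower bound in (3) gives

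$$
f_t(z')-f_t(z)\ge\mu\|z'-y\|^2-\mu\|z-y\|^2 . \tag{5}
$$

Direct expansion gives

$$
\|P'y'-y\|^2+y'^\top P'(I-P')y'=y^\top(I-P')y+(y-y')^\top P'(y-y').
$$

Therefore $\mu\|z'-y\|^2+g'^\top z'\ge\mu\,y^\top(I-P')y$. The same identity with $(P,y)$ in place of $(P',y')$ gives $\mu\|z-y\|^2+g^\top z=\mu\,y^\top(I-P)y$. Adding $g'^\top z'-g^\top z$ to both sides of (5) proves the inequality. A function with a supporting affine function at every point is convex.

*Part 3.* We have $g^\top z=\mu\,y^\top P(I-P)y\ge0$ and $f_t(z)=g^\top W_t^{-1}g\ge\|g\|^2/W$. From $x_t=z+W_t^{-1}g$,

$$
W\|x_t\|^2\ \ge\ x_t^\top W_tx_t\ \ge\ \mu\|z\|^2+2g^\top z+f_t(z).
$$

The right side is at least $\widehat\ell_t(P)\ge0$. It is also at least $\mu\,y^\top Py=\mu\|z\|^2+g^\top z\ge0$. Finally,

$$
\mu\|y\|^2=\mu\|z\|^2+2g^\top z+\|g\|^2/\mu\le\kappa W\|x_t\|^2,
$$

so $\|y\|\le\kappa\|x_t\|$. ∎

**Proof of Lemma 3.2.** Write $Q=Q(P)$, and set

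$$
w=z+g/W=\kappa^{-1}\big(I+(\kappa-1)P\big)y .
$$

Then $Qw=Py=z$, so $(I-Q)w=g/W$. It follows that

$$
W\,w^\top(I-Q)w=g^\top z+\|g\|^2/W .
$$

Completing the square in the upper bound of (3) gives

$$
f_t(v)\le f_t(z)-\|g\|^2/W+W\|v-w\|^2 .
$$

Take $v=P_Uw\in U$, for which $\|v-w\|^2=w^\top(I-P_U)w$. The vector $w$ does not depend on $U$, so

$$
\mathbb E\,\ell_t(U)\le\big(f_t(z)-\|g\|^2/W\big)+\alpha\big(g^\top z+\|g\|^2/W\big).
$$

The first bracket is nonnegative and $\alpha\ge1$. The right side is therefore at most $\alpha\widehat\ell_t(P)$. ∎

## Appendix D. Regret Analysis

### D.1 A corrected potential

Define

$$
\chi(u)=\begin{cases}\psi(u),&u\le0,\\ \min\{\psi(u),2/u\},&u>0,\end{cases}
\qquad X(u)=\int_{-\infty}^u\chi,
\qquad \Lambda(u)=\ln(1+e^u)-2\eta X(u).
$$

We have $\Lambda'=\psi-2\eta\chi\ge(1-2\eta)\psi$ and $\Lambda(-\infty)=0$, so $\Lambda\ge0$. For $T\ge3$,

$$
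X(T)\le\ln(1+e^2)+2\ln(T/2)\le3\ln T .
$$

Consequently,

$$
\Lambda(u)\ge u-6\eta\ln T\qquad\text{for all }u\le T. \tag{6}
$$

**Lemma D.1.** *If $B$ is symmetric and $\|a\|^2\le\eta$, then*

$$
\operatorname{tr}\Lambda(B+aa^\top)-\operatorname{tr}\Lambda(B)\le a^\top\psi(B)a .
$$

**Proof.** We first show that $0\le\psi[u,u']\le\chi(u)$ whenever $u\ge u'$. Since $0\le\psi'\le\psi$ and $\psi$ increases, $0\le\psi[u,u']\le\psi(u)$. Now suppose $u>0$.

- If $u'\le u/2$, then $\psi[u,u']\le2/u$, because $\psi$ takes values in $[0,1]$.
- If $u'>u/2$, then $\psi[u,u']\le e^{-u/2}\le2/u$, because $\psi'(\xi)\le e^{-\xi}$.

This proves the claim. In particular, $\psi[u,u']\le\chi(u)+\chi(u')$ for all $u,u'$.

Let $B_s=B+s\,aa^\top$ and $h(s)=\operatorname{tr}\ln(I+e^{B_s})$. By (4), $h'(s)=a^\top\psi(B_s)a$, and

$$
0\le h''(s)\le2\|a\|^2\,a^\top\chi(B_s)a\le2\eta\,\frac d{ds}\operatorname{tr}X(B_s).
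$$

Hence

$$
h(1)-h(0)-h'(0)=\int_0^1(1-s)h''(s)\,ds\le2\eta\big(\operatorname{tr}X(B_1)-\operatorname{tr}X(B_0)\big),
$$

which rearranges to the statement. ∎

**Proof of Lemma 3.3.** Each nonzero eigenvalue of $P_t$ has the form $\psi(\lambda_i(H_t)-\theta_t)-\psi(-\theta_t)\in[0,1]$. Step 1 therefore ensures $P_t\in\mathcal F_b$. If $T<k$, then $S\le k$ and the inequality is trivial. Assume $T\ge k$.

Define $\theta_{T+1}$ by step 1 as well. We have $\theta_1=\ln T$, and $\theta_t$ is nondecreasing because $H_{t+1}\succeq H_t$. Set

$$
\Psi(H,\theta)=\sum_{i\le T}\Lambda(\lambda_i(H)-\theta)=\operatorname{tr}\Lambda(H-\theta I)+(T-d)\Lambda(-\theta).
$$

By Lemma D.1 and $\psi(-\theta_t)\le1/T$,

$$
\Psi(H_{t+1},\theta_t)-\Psi(H_t,\theta_t)\le\eta\big(v_t^\top P_tv_t+1/T\big). \tag{7}
$$

For $\theta_t\le\theta<\theta_{t+1}$, minimality of $\theta_{t+1}$ gives $\sum_i\psi(\lambda_i(H_{t+1})-\theta)>b$. Since $\Lambda'\ge(1-2\eta)\psi$, integrating over $\theta$ yields

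$$
\Psi(H_{t+1},\theta_{t+1})-\Psi(H_{t+1},\theta_t)\le-\rho k(\theta_{t+1}-\theta_t). \tag{8}
$$

Write $G=\sum_tv_t^\top P_tv_t$. The initial potential is at most $T\ln(1+1/T)\le1$. Summing (7) and (8) gives

$$
\Psi(H_{T+1},\theta_{T+1})\le1+\eta(G+1)-\rho k(\theta_{T+1}-\ln T).
$$

On the other hand, $\Lambda\ge0$, $\rho\le1$ and (6) imply

$$
\Psi(H_{T+1},\theta_{T+1})\ge\rho\sum_{i\le k}\Lambda\big(\lambda_i(H_{T+1})-\theta_{T+1}\big)\ge\rho\big(\eta S-k\theta_{T+1}-6\eta k\ln T\big).
$$

The terms containing $\theta_{T+1}$ cancel. Using $\eta\le1/4$ and $k\ln T\ge1$,

$$
\eta G\ge\rho\eta S-(1+6\eta)k\ln T-1-\eta\ge\rho\eta S-4k\ln T .\qquad∎
$$

### D.2 Putting the components together

**Proof of Theorem 3.4.** Lemma 3.1(3) gives $\|v_t\|\le1$, so Lemma 3.3 applies. We have $\operatorname{tr}Q(P_t)\le\kappa b=r$, so $\dim U_t\le r$.

The matrix $P_t$ is determined by earlier data, and the sampling in round $t$ uses fresh randomness. By Lemma 3.2, the expectation of $\ell_t(U_t)$, conditioned on the past and on $(x_t,W_t)$, is at most $\widehat\ell_t(P_t)$.

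Let $P^\star$ project onto an optimal $k$-dimensional subspace for the realized stream. Parts 1 and 2 of Lemma 3.1 give

$$
\sum_t\widehat\ell_t(P_t)-C_{\rm WLRA}\le\mu\sum_ty_t^\top(P^\star-P_t)y_t\le\kappa W(S-G). \tag{9}
$$

*The logarithmic bound.* If $r>\kappa k$, take $\eta=\frac14(1-\kappa k/r)$. Then $\rho=1$, so $S-G\le4k\ln T/\eta$. Substituting in (9) gives the second term.

*The square-root bound.* For any $b\ge k$ and $\eta\le1/4$, we have $\rho\ge1-2\eta\ge1/2$, and hence $1/\rho-1\le4\eta$. Lemma 3.1(3) gives $G\le T/\kappa$. Therefore

$$
\kappa W(S-G)\le\kappa W\Big[\Big(\frac1\rho-1\Big)G+\frac{8k\ln T}{\eta}\Big]\le W\Big(4\eta T+\frac{8\kappa k\ln T}{\eta}\Big).
$$

If $\eta=\sqrt{2\kappa k\ln T/T}$ is at most $1/4$, this choice gives the first term. Otherwise $T<32\kappa k\ln T$, and the first term already exceeds the trivial bound $WT$ on the left side of (9). ∎

### D.3 Finite precision

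On rational inputs, we use a rational approximation of $\eta$ and store, in place of $v_t$, a rational vector of norm at most one within distance $\xi$ of it. Lemma 3.3 holds for arbitrary sequences, so these errors do not compound. They change each quadratic form $v_t^\top Pv_t$ with $0\preceq P\preceq I$ by at most $2\xi$.

Given the stored $H_t$, each step can be carried out to accuracy $\xi$ in time polynomial in the input length, $T$ and $\log(1/\xi)$:

- **Computing $P_t$.** Bisect on $\theta\in[\ln T,\,T+\ln T]$. All terms of the sum in step 1 are monotone in $\theta$, and $\psi(-\theta)$ is one of them. Matching the sum to within $\xi$ thus matches every term to within $\xi$.
- **Computing $y_t$.** The matrix $P+\mu W_t^{-1}(I-P)$ has inverse of norm at most $\kappa$, by Lemma 3.1(3). Hence $y_t$ is $\kappa^2$-Lipschitz in $P_t$.
- **Sampling.** The map $Q$ is $\kappa$-Lipschitz, and the proof of Lemma 3.2 uses only $\mathbb EP_U$. An error $\xi$ in this mean adds at most $W\|w\|^2\xi\le W\kappa^2\xi$ to the loss. An approximate eigendecomposition and finitely many random bits therefore suffice.

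Taking $\xi=(\kappa dT)^{-C}$ for a large constant $C$ adds at most $W$ to the regret.

### D.4 Proofs of the consequences

**Proof of Corollary 5.1.** By Lemma 3.1, $\sum_i\widehat\ell_i$ is convex on $\mathcal F_k$ and has explicit subgradients. Its values lie in $[0,W\|A\|_F^2]$, and its minimum is at most $\mathrm{OPT}_k$. The set $\mathcal F_k$ has a spectral separation oracle, contains a Frobenius ball of radius $1/(2d)$, and lies in one of radius $\sqrt d$.

The ellipsoid method thus finds an $\varepsilon W\|A\|_F^2$-approximate minimizer $P$ within the stated number of operations. Evaluate all outcomes of systematic sampling from $Q(P)$ and return the best. Lemma 3.2 bounds its cost. ∎

**Proof of Corollary 5.2.** For $p\in[0,1]$ and $\tau=1-p$, the AM–GM inequality gives

$$
\begin{aligned}
(1-\beta p)\big(1+(\kappa-1)p\big)
&=\tau\big[\beta\kappa+(\beta-1)(\kappa-1)\big]-\beta(\kappa-1)\tau^2-(\beta-1)\kappa\\
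&\le\alpha\tau .
\end{aligned}
$$

Setting $p=0$ shows that $\alpha\ge1$. Run Algorithm 1 with $b=k$, but sample an eigenvector of $P_t$ with eigenvalue $p$ with probability

$$
\max\Big\{0,\ 1-\frac{\alpha(1-p)}{1+(\kappa-1)p}\Big\}\le\beta p .
$$

These probabilities sum to at most $r$, and $I-\mathbb EP_{U_t}\preceq\alpha(I-Q(P_t))$. Apply Lemma 3.2 and the square-root bound on (9). ∎

**Proof of Corollary 5.3.** Set $W_t'=W_t+\varepsilon I$ and $x_t'=(W_t')^{-1}W_tx_t$. Then $\|x_t'\|\le1$, and

$$
f_t(v)+\varepsilon\|v\|^2=(x_t'-v)^\top W_t'(x_t'-v)+c_t,
$$

where $c_t$ does not depend on $v$. The stream $(x_t',W_t')$ satisfies (1) with $W=1+\varepsilon$ and $\kappa=1+1/\varepsilon\le2/\varepsilon$. Apply Theorem 3.4 to it, noting that $r\ge2\kappa k$. The constants $c_t$ cancel in the regret, and removing the penalty can only lower the learner's loss. ∎

## Appendix E. Lower Bounds

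### E.1 Hiding a clique in a subspace

**Lemma E.1.** *Fix $0<\delta<1$. From a 3-CNF formula with $s$ clauses, $s$ sufficiently large, one can construct a symmetric relation $\sim$ on $[N]$ and the orthogonal projector $R$ onto a subspace $\mathcal S\subseteq\mathbb R^N$. Here $\log N\le\sqrt s\,\mathrm{polylog}\,s$, the entries of $R$ are rationals with $O(\log N)$ bits, and the construction takes time $\mathrm{poly}(N)$. Moreover:*

1. *If the formula is satisfiable, there is a unit vector $u$ with $u^\top Ru\ge1-\delta$ and $i\sim j$ for all $i,j\in\operatorname{supp}u$, including $i=j$.*
2. *Otherwise, $\sum_{(i,j):\,i\sim j}v_i^2\,(v_j')^2\le\delta\|v\|^2\|v'\|^2$ for all $v,v'\in\mathcal S$.*

**Proof.** Apply Theorem B.1, and set $m=\lceil K\sqrt n\rceil$ for a large constant $K=K(\delta)$. The coordinates are the $m$-tuples of (vertex, label) pairs. Thus $N=(nq)^m$ and $\mathbb R^N=(\mathbb R^{[n]\times[q]})^{\otimes m}$. Put $i\sim j$ if the pairs occurring in $i$ and $j$ together form a consistent set.

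Let $e\in\mathbb R^{[n]\times[q]}$ be the normalized all-ones vector. Let $F$ be the space of vectors whose $q$ entries at each vertex sum to zero. Then $F^\perp$ consists of the vectors that depend only on the vertex, and $e\in F^\perp$.

For $J\subseteq[m]$, let $\mathcal S_J$ be the tensor product with factor $\operatorname{span}(e)$ in the positions of $J$ and factor $F$ elsewhere. These spaces are mutually orthogonal. Define

$$
\mathcal S=\bigoplus_{|J|\ge m/(2q)}\mathcal S_J .
$$

The projectors onto $\operatorname{span}(e)$ and $F$ have entries in $\frac1{nq}\mathbb Z$. Hence $R$ has entries in $\frac1N\mathbb Z$ and can be computed in time $\mathrm{poly}(N)$.

*Completeness.* Given a satisfying labeling, let $u_0$ be the normalized indicator vector of its $n$ pairs, and set $u=u_0^{\otimes m}$. Any two tuples in the support of $u$ are related. Since $u_0-q^{-1/2}e\in F$, a Chernoff bound gives, for large $s$,

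$$
u^\top Ru=\Pr\big[\mathrm{Bin}(m,1/q)\ge m/(2q)\big]\ge1-\exp(-m/(8q))\ge1-\delta .
$$

*Vectors of $\mathcal S$ are spread over the vertices.* For $Z\subseteq[n]$, let $D_Z$ be the coordinate projector onto the pairs whose vertex lies in $Z$. It preserves both $F$ and $F^\perp$, and $\|D_Ze\|^2=|Z|/n$. The images of the spaces $\mathcal S_J$ under $D_Z^{\otimes m}$ are therefore still mutually orthogonal. On $\mathcal S_J$, this operator multiplies squared norms by at most $(|Z|/n)^{|J|}$.

Let $v\in\mathcal S$ be a unit vector, and draw a tuple $i$ with probability $v_i^2$. Then

$$
\Pr[\text{all vertices of }i\text{ lie in }Z]=\|D_Z^{\otimes m}v\|^2\le(|Z|/n)^{m/(2q)}. \tag{10}
$$

*Soundness.* Suppose the formula is unsatisfiable. Let $v,v'\in\mathcal S$ be unit vectors, and put $p=\sum_{i\sim j}v_i^2(v_j')^2$. Set $h=\lceil12qn/(\epsilon_0m)\rceil$. Independently draw $i_1,\dots,i_h$ from the squared entries of $v$, and $j_1,\dots,j_h$ from those of $v'$.

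Let $\mathcal E$ be the event that $i_a\sim j_{a'}$ for all $a,a'$. Two applications of Jensen's inequality give

$$
\Pr[\mathcal E]=\mathbb E_{i_1,\dots,i_h}\Big[\Pr_j[\,i_a\sim j\ \text{for all }a\,]^h\Big]
\ge\Big(\mathbb E_j\big[\Pr_i[i\sim j]^h\big]\Big)^h\ge p^{h^2}.
$$

Let $Z$ and $Z'$ be the sets of vertices occurring in the $i_a$ and in the $j_a$, respectively. On $\mathcal E$, each vertex of $Z\cap Z'$ receives a single label, since every label it has on one side equals every label it has on the other. These labels satisfy every constraint inside $Z\cap Z'$, because one endpoint occurs in some $i_a$ and the other in some $j_{a'}$.

Thus $|Z\cap Z'|\le(1-\epsilon_0)n$ on $\mathcal E$, so one of $Z,Z'$ has size at most $(1-\epsilon_0/2)n$. A union bound over the side and the set, together with (10), gives

$$
\Pr[\mathcal E]\le2^{n+1}(1-\epsilon_0/2)^{mh/(2q)}\le2^{n+1}\exp(-3n)\le\exp(-n).
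$$

For large $n$ we have $h\le13q\sqrt n/(\epsilon_0K)$. Hence

$$
p\le\exp(-n/h^2)\le\exp\big(-(\epsilon_0K/(13q))^2\big),
$$

which is at most $\delta$ when $K$ is large enough. ∎

### E.2 The weighted instance

**Proof of Theorem 4.1.** Set $\gamma=(\kappa k-r)/4$ and $\delta=\gamma/(2\kappa r^2)$. Take $k$ disjoint copies of the construction in Lemma E.1, with no relations between different copies. Let $d=kN$, and keep the notation $R$, $\mathcal S$ and $\sim$ for the direct sum. Property 2 is preserved, as one sees by summing it over the copies.

For $i\in[d]$, let $W_i$ be diagonal with $j$th entry $1/\kappa$ if $i\sim j$ and $1$ otherwise. With $e_i$ the $i$th standard basis vector, set

$$
x_i=\kappa^{-1}W_i^{-1}Re_i .
$$

Then $\|x_i\|\le1$. Define the gain of a subspace by $\Gamma(U)=\kappa^2\big(\Phi(\{0\})-\Phi(U)\big)$. Minimizing $f_i$ along each line of $U$ gives

$$
\Gamma(U)=\sum_{i\le d}\ \max_{u\in U\setminus\{0\}}\frac{(Ru)_i^2}{u^\top W_iu}.
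$$

In particular, $\Gamma(U)\le\kappa\operatorname{tr}(RP_U)\le\kappa r$ whenever $\dim U\le r$.

*Satisfiable formulas.* Let $u$ be the vector of Lemma E.1(1) in one copy. For $i\in\operatorname{supp}u$ we have $u^\top W_iu=1/\kappa$. By Cauchy–Schwarz,

$$
\sum_{i\in\operatorname{supp}u}(Ru)_i^2\ge(u^\top Ru)^2\ge1-2\delta .
$$

The $k$ copies of $u$ have disjoint supports, so their span $U^\star$ satisfies

$$
\Gamma(U^\star)\ge\kappa k(1-2\delta)\ge\kappa k-\gamma=r+3\gamma . \tag{11}
$$

*Unsatisfiable formulas.* Let $U\subseteq\mathbb R^d$ be any subspace of dimension at most $r$. Choose an orthonormal basis $v^{(1)},\dots,v^{(r')}$ of $RU\subseteq\mathcal S$, where $r'\le r$. Put $\pi_i=\sum_a(v_i^{(a)})^2$. Then $\sum_i\pi_i\le r$, and $v_i^2\le\pi_i\|v\|^2$ for every $v\in RU$.

Take $u\in U$ with $v=Ru\ne0$. By Cauchy–Schwarz,

$$
\|v\|^4=(u^\top v)^2\le(u^\top W_iu)(v^\top W_i^{-1}v).
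$$

Consequently,

$$
\frac{v_i^2}{u^\top W_iu}\le\frac{v_i^2}{\|v\|^2}\cdot\frac{v^\top W_i^{-1}v}{\|v\|^2}\le\pi_i\Big(1+\kappa\sum_{j:\,i\sim j}\pi_j\Big).
$$

Sum over $i$, and apply Lemma E.1(2) to each ordered pair of basis vectors. This gives

$$
\Gamma(U)\le r+\kappa r^2\delta\le r+\gamma . \tag{12}
$$

*Part 1.* On a satisfiable formula, (11) shows that the assumed algorithm returns a subspace with $\Gamma(U)\ge r+2\gamma$ with probability $2/3$. By (12), no such subspace exists for an unsatisfiable formula. We can evaluate $\Gamma(U)$ exactly from a rational basis of $U$. This decides satisfiability in time

$$
\exp\big(O((\log d)^{2-\zeta})\big)\le\exp\big(s^{1-\zeta/2}\,\mathrm{polylog}\,s\big)=2^{o(s)},
$$

contradicting rETH.

*Part 2.* Give the learner $T$ independent, uniformly random rows $(x_i,W_i)$. Accept if $\Gamma(U_t)>r+\gamma$ for some $t$. By (12), an unsatisfiable formula is never accepted.

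Suppose the formula is satisfiable. The subspace $U_t$ is independent of the $t$th row, so its expected loss is $\mathbb E\,\Phi(U_t)/d$. The regret guarantee and (11) imply

$$
\frac1T\sum_t\mathbb E\,\Gamma(U_t)\ge r+3\gamma-O\big(\kappa^2d^{c+1}T^{-\zeta}\big).
$$

For a suitable $T=\mathrm{poly}(d)$, the right side is at least $r+2\gamma$. Since $\Gamma(U_t)\le\kappa r$, we accept with probability at least $\gamma/(\kappa r)$, a positive constant. A constant number of repetitions again decides satisfiability in time $2^{o(s)}$. ∎

### E.3 Logarithmic regret is necessary

**Proof of Proposition 4.3.** By scaling, take $W=1$. Let $j(t)$ cycle through $[k]$, let $M$ be a uniformly random orthogonal matrix, and set

$$
x_t=M(e_{j(t)}+e_{k+t})/\sqrt2 .
$$

The subspace spanned by $Me_1,\dots,Me_k$ has loss $1/2$ in every round.

Write $x_t=m_t+n_t$, where $m_t$ is the projection of $x_t$ onto the span of the earlier points. Suppose $i$ earlier rounds have index $j(t)$. Those points have Gram matrix $(I+\mathbf 1\mathbf 1^\top)/2$ and inner product $1/2$ with $x_t$. All other earlier points are orthogonal to them and to $x_t$. Hence

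$$
\|m_t\|^2=\frac{i}{2(i+1)} .
$$

Given the past, $m_t$ is fixed and $n_t$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-T$. Therefore

$$
\mathbb E\|P_{U_t}x_t\|^2\le\|m_t\|^2+\frac r{d-T}\le\frac12-\frac1{2(i+1)}+\frac1T .
$$

Summing over the rounds, the expected regret is at least

$$
\frac k2\sum_{i=0}^{T/k-1}\frac1{i+1}-1\ \ge\ \frac k2\ln\frac Tk-1 .
$$

Some fixed $M$ attains this bound. ∎
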